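# Sample Sizes for Threshold Networks with Unknown Symmetries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the sample size needed to learn a feedforward threshold network whose weights are shared according to a group of permutations, when neither the group nor the wiring is known. The class of all such networks with $d$ inputs, at most $N$ nodes and at most $W$ weight classes has Vapnik–Chervonenkis dimension $O(W\log^2N+d\log N)$. The second term disappears when the action of the group on the inputs is given. The bound is optimal up to a constant factor when $N\ge 2d$ is polynomial in $d$ and $25\le W\le\sqrt N$. Nothing similar holds for equivalence networks, where nine weight classes already give dimension $\Omega(N^2)$ for the same sizes. For fixed $W$, a known group permits learning in quasi-polynomial time. For a sufficiently large constant $W$ an unknown group does not, unless RSA can be inverted in quasi-polynomial time.

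## 1. INTRODUCTION

Our starting point is the theorem of Shawe-Taylor (1995) on threshold networks with shared weights. Extending the work of Baum and Haussler (1989), he showed that for a network with $N$ nodes and $W$ classes of equal weights, a sample of size

$$O\left(\frac1\varepsilon\left[W\log\frac N\varepsilon+\log\frac1\delta\right]\right)$$

guarantees error at most $\varepsilon$ with confidence $1-\delta$. His motivating examples were *symmetry networks*, whose weight classes are the orbits of a group. His proof covers all *equivalence networks*, whose classes need only satisfy a local regularity condition.

That theorem assumes that the designer supplies the group, the hidden nodes and their connections. The purpose of the present paper is to find out how much this prior knowledge is worth. Suppose we know only that *some* symmetry network with $W$ weight classes computes the target. How many examples are then needed?

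One might expect the benefit of sharing to be lost, since the learner must now choose among about $N^2$ possible connections. For equivalence networks we show that this is what happens. For symmetry networks on $d$ inputs we show that the VC dimension is only

$$O(W\log^2N+d\log N).$$

Ignorance of the wiring thus adds one factor of $\log N$ to the bound, and ignorance of the group adds a term $d\log N$. Both costs are unavoidable for networks of polynomial size. The reason for the upper bound is that, for every group, each orbit of connections can be described by $O(\log^2N)$ bits, however many connections it contains.

Much is known about prescribed architectures. Maass (1994) proved that a logarithmic factor is necessary for threshold networks, and Bartlett *et al.* (2019) treated piecewise linear units. Petersen and Sepliarskaia (2022) and Sepliarskaia *et al.* (2024) studied convolutional networks over a given group. Li *et al.* (2021) gave lower bounds for algorithms that are insensitive to the arrangement of the inputs, and our lower bound of order $d\log d$ is in the same spirit. Kiani *et al.* (2024) showed that statistical query learning can remain hard when the symmetry is known.

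Less is known when the sharing has to be learned. Yeh *et al.* (2022) optimise over sharing schemes and analyse their method on Gaussian data. Soleymani *et al.* (2026) recover an unknown subgroup of a given finite group in a regression model, under an assumption that makes the symmetry detectable. The closest result to ours is that of Neyshabur (2020), who bounds the generalisation error by the number of bits in the weights plus the description length of the sharing pattern. We bound this description length for all symmetry networks. Direct encodings are much longer than ours: listing generators as permutations of all the nodes takes $O(N\log^2N)$ bits, and naming an arbitrary stabiliser for each class of nodes takes of order $d^2$ bits per class.

Section 2 gives the definitions and states the results, and Section 3 collects the tools we need. Section 4 counts symmetric architectures and bounds the growth function. Section 5 completes the proofs, and Section 6 describes what is left open.

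## 2. DEFINITIONS AND MAIN RESULTS

### 2.1. *Symmetry and Equivalence Networks*

A *network* is a finite directed acyclic graph. Its sources are the inputs $1,\dots,d$ and a threshold node $0$, which always has value $1$. All other nodes are *computational*, and each of them receives a connection from node $0$. A list of $\kappa$ distinct computational nodes forms the output. The *size* of a network is its total number of nodes. Unlike Shawe-Taylor we count the inputs, so the size is at least $d+2$.

Inputs and weights are real numbers. A computational node has value $1$ if the weighted sum of the values it receives is nonnegative, and value $0$ otherwise.

An *automorphism* is a permutation of the nodes which preserves the connections, permutes the inputs among themselves, and fixes node $0$ and every output. A *symmetry network* (Shawe-Taylor, 1989) is a network together with a group $\Gamma$ of automorphisms. Its *weight classes* are the orbits of $\Gamma$ on the connections. Its *hypothesis space* consists of the functions obtained by giving one real weight to each class. Its *input group* is the subgroup of $S_d$ that $\Gamma$ induces on the inputs. We do not assume that this action is faithful.

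An *equivalence network* (Shawe-Taylor, 1995) has instead a partition of its nodes and a partition of its connections into weight classes. Node $0$ and the outputs are singleton classes. Connections in one weight class have equivalent tails and equivalent heads, and equivalent nodes receive equally many connections from each weight class. Every symmetry network is an equivalence network.

We study three classes of functions. In each, the networks have $d$ inputs, $\kappa$ outputs, at most $W$ weight classes and size at most $N$. Their depth and wiring are arbitrary.

* $\mathcal S_G(W,N)$ is the class computed by symmetry networks with a given input group $G\le S_d$.
* $\mathcal S(d,W,N)$ is the union of $\mathcal S_G(W,N)$ over all $G\le S_d$.
* $\mathcal E(d,W,N)$ is the class computed by equivalence networks.

We may assume that $N\ge d+2$ and $W\le N^2$. Logarithms without a subscript are natural, and $c,C$ denote positive absolute constants. The VC dimension for several outputs is defined in Section 3.1.

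### 2.2. *Main Results*

**THEOREM 2.1.** *For all $d,W,N,\kappa$ and every $G\le S_d$,*

$$\operatorname{VCdim}\mathcal S_G(W,N)\le CW\log^2N,$$

$$\operatorname{VCdim}\mathcal S(d,W,N)\le C\,(W\log^2N+d\log N).$$

**THEOREM 2.2.** *Let $0<\varepsilon,\delta<1$ and $0<\gamma\le1$. Draw $m$ labelled examples independently from any distribution, where*

$$m\ge\frac{C}{\gamma^2\varepsilon}\left[W\log^2N+d\log N+W\log\frac1{\gamma\varepsilon}+\log\frac1\delta\right].$$

*With probability at least $1-\delta$, every function in $\mathcal S(d,W,N)$ which errs on at most a fraction $(1-\gamma)\varepsilon$ of the examples has error at most $\varepsilon$. For $\mathcal S_G(W,N)$ the term $d\log N$ may be omitted.*

The group, the architecture and the weights may therefore all be chosen after seeing the data. Our lower bounds use one output and only Boolean inputs.

**THEOREM 2.3.** *Let $\kappa=1$, let $d$ be sufficiently large, and let $2d\le N\le2^{d/4}$.*

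(a) *There is a group $G\le S_d$ such that $\operatorname{VCdim}\mathcal S_G(W,N)\ge cW\log^2N$ whenever $25\le W\le\sqrt N$.*

(b) $\operatorname{VCdim}\mathcal S(d,5,N)\ge c\,d\log d$.

(c) $\operatorname{VCdim}\mathcal E(d,9,N)\ge cN^2$.

In the range of part (a) we obtain

$$\operatorname{VCdim}\mathcal S(d,W,N)=\Theta(W\log^2N+d\log N)$$

if either $W\log N\ge d$ or $N\le d^A$. In the second case the lower constant depends on $A$. We can also remove the limit on the size altogether.

**THEOREM 2.4.** *Let $\kappa=1$, let $d$ be sufficiently large, and let $25\le W\le2^{d/9}$. The functions computed by symmetry networks of any size, with $d$ inputs and at most $W$ weight classes, form a class of VC dimension $\Theta(Wd^2)$.*

Theorem 2.3(b) reflects the cost of finding how the inputs are arranged. This might suggest that $d\log d$ could always replace $d\log N$ in Theorem 2.1. That is false, even when the number of weight classes is constant.

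**THEOREM 2.5.** *Let $\kappa=1$ and fix an integer $D\ge2$. There are infinitely many pairs $(d,N)$ with $\log N=\Theta(d^{1/D})$ for which*

$$\operatorname{VCdim}\mathcal S(d,9D+4,N)=\Omega\left(\frac{d\log N}{(\log d)^{(D+1)/2}}\right).$$

*The implied constants depend only on $D$.*

Finally we consider the time needed for training.

**THEOREM 2.6.** (a) *There is a randomised algorithm with the following property. It is given $W,N,\delta$, generators of $G\le S_d$, and $m$ rational examples labelled by a function in $\mathcal S_G(W,N)$. With probability at least $1-\delta$ it finds a consistent symmetry network with input group $G$, at most $W$ weight classes and size at most $N$. Its running time is $N^{O(W\log N)}m^{O(W)}\log(2/\delta)$ times a polynomial in the length of its input.*

(b) *There is a constant $W_0$ such that, if the single output classes $\mathcal S(d,W_0,2d)$ can be PAC learned on Boolean inputs in quasi-polynomial time, then RSA can be inverted in randomised quasi-polynomial time. The learner may use any hypotheses that can be evaluated in quasi-polynomial time.*

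## 3. THEORETICAL BACKGROUND

### 3.1. *PAC Learning*

Let $\mathcal H$ be a class of functions with values in $\{0,1\}^\kappa$. The error of $h\in\mathcal H$ is the probability that $h(x)\ne y$ for a random example $(x,y)$. On a list of $m$ examples, each $h$ gives a binary pattern recording which examples it gets right. The *growth function* $B_{\mathcal H}(m)$ is the largest possible number of such patterns. The *VC dimension* is the largest $m$ with $B_{\mathcal H}(m)=2^m$. For $\kappa=1$ these are the usual notions, and for small $\varepsilon,\delta$ every learner needs $\Omega(\operatorname{VCdim}\mathcal H/\varepsilon)$ examples (Ehrenfeucht *et al.*, 1989).

By the lemma of Sauer (1972), a class of VC dimension at most $v$ satisfies $B_{\mathcal H}(m)\le(m+1)^v$. If $m\ge v>0$ it also satisfies $B_{\mathcal H}(m)\le(em/v)^v$. We use two further results.

**THEOREM 3.1** (Shawe-Taylor and Anthony, 1991; see Shawe-Taylor, 1995, Theorem 3.3). *Let $0<\varepsilon<1$ and $0<\gamma\le1$. For $m$ independent examples, the probability that some $h\in\mathcal H$ has error greater than $\varepsilon$, and sample error at most $1-\gamma$ times its error, is at most $4B_{\mathcal H}(2m)\exp(-\gamma^2\varepsilon m/4)$.*

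The measurability conditions implicit here hold for our classes, which are finite unions of semialgebraic families.

**THEOREM 3.2** (Kearns and Valiant, 1994). *For some constant depth, inverting RSA reduces in randomised polynomial time to PAC learning threshold circuits of that depth with polynomial size and polynomially bounded integer weights. The reduction needs only to run the learner and evaluate its hypothesis.*

### 3.2. *Permutation Groups*

**THEOREM 3.3.**

(i) (Aschbacher and Guralnick, 1982). *Every finite group is generated by two conjugate soluble subgroups, and hence by one soluble subgroup and one further element.*

(ii) (Dixon, 1967). *A soluble subgroup of $S_d$ has order at most $24^{(d-1)/3}<3^d$.*

(iii) (Pyber, 1993). *The group $S_d$ has at most $2^{17d}$ conjugacy classes of maximal soluble subgroups, and at most $2^{Cd^2}$ subgroups in all.*

The next lemma is a standard tool in permutation group algorithms (see Babai *et al.*, 1995). We include its proof.

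**LEMMA 3.4.** *Let a finite group $H$ act on a finite set $X$. With probability at least $1-|X|(3/4)^t$, the subgroup generated by $t$ independent uniform elements of $H$ has the same orbits on $X$ as $H$.*

*Proof.* For $K\le H$, let $\xi(K)$ be the number of $K$-orbits minus the number of $H$-orbits. Set aside one largest $K$-orbit in each $H$-orbit. Each of the remaining $\xi(K)$ orbits fills at most half of its $H$-orbit. A uniform $h\in H$ therefore moves a chosen point of such an orbit out of it with probability at least $1/2$.

If this happens to $z$ orbits, then $\langle K,h\rangle$ has at least $z/2$ fewer orbits than $K$. Hence the expectation of $\xi(\langle K,h\rangle)$ is at most $\frac34\xi(K)$. Start with the trivial group, repeat $t$ times, and apply Markov's inequality. ∎

For the rest of the paper we put

$$t=\left\lceil\log_{4/3}(2N^2)\right\rceil=O(\log N).$$

The probability in Lemma 3.4 is then at least $1/2$ whenever $|X|\le N^2$.

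## 4. THE GROWTH FUNCTION FOR UNKNOWN SYMMETRY NETWORKS

We begin with a single network. The following is a weak form of Theorem 4.1 of Shawe-Taylor (1995). We recall the argument because our algorithm follows it.

**LEMMA 4.1.** *In a symmetry network with at most $W$ weight classes and size at most $N$, the values of all nodes on $m$ given inputs form at most $(mN+1)^W$ different tables as the weights vary.*

*Proof.* Automorphisms preserve the length of the longest path ending at a node. We can therefore order the orbits of computational nodes so that each receives connections only from sources and earlier orbits.

Suppose that $r$ weight classes enter an orbit, and fix the values of all earlier nodes. The weighted sums in this orbit are at most $mN$ linear forms in $r$ weights. Homogeneous halfspaces in $\mathbb R^r$ have VC dimension at most $r$, so these forms give at most $(mN+1)^r$ patterns. Multiply these bounds over the orbits. ∎

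Next we put symmetry networks in a normal form, in which a node is identified with the list of its incoming connections. A similar normalisation is used for symmetric circuits by Anderson and Dawar (2017).

**DEFINITION 4.2.** Let $G\le S_d$ act on $\Omega_0=\{0,1,\dots,d\}$, fixing $0$. A *$G$-scheme* is built in steps $j=1,\dots,n$. At step $j$ we choose a tuple

$$\alpha_j=(j,\Delta_1,\dots,\Delta_r),$$

where the $\Delta_i$ are subsets of $\Omega_{j-1}$, one of them is $\{0\}$, and $r$ may depend on $j$. The group acts on such tuples by $g\alpha_j=(j,g\Delta_1,\dots,g\Delta_r)$, and we put $\Omega_j=\Omega_{j-1}\cup G\alpha_j$. We require each $\Delta_i$ to be a single orbit of the stabiliser of $\alpha_j$.

After the last step we list as outputs $\kappa$ distinct tuples $\alpha_j$ that are fixed by $G$. The *length* of the scheme is the total number of sets listed in $\alpha_1,\dots,\alpha_n$. Its *size* is $|\Omega_n|$.

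A scheme defines a network on $\Omega_n$, in which each tuple receives a connection from every element of its sets. The group $G$ acts on this network by automorphisms. The sets in $\alpha_j$ are pairwise equal or disjoint, and the distinct ones correspond to the weight classes entering $G\alpha_j$. We thus have a symmetry network with input group $G$, whose number of weight classes is at most the length of the scheme.

**LEMMA 4.3.** *Every function in $\mathcal S_G(W,N)$ is computed by the network of a $G$-scheme of length at most $W$ and size at most $N$.*

*Proof.* Take a symmetry network computing the function, with group $\Gamma$. Order its orbits $C_1,\dots,C_n$ of computational nodes as in Lemma 4.1. We define a map $\lambda$ on the nodes, beginning with the identity on $\Omega_0$.

Let $e_1,\dots,e_r$ be the weight classes entering $C_j$, with weights $w_1,\dots,w_r$. For $v\in C_j$ put

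$$U_i(v)=\{u:(u,v)\in e_i\},\qquad \lambda(v)=\bigl(j,\lambda(U_1(v)),\dots,\lambda(U_r(v))\bigr).$$

Let $\Gamma$ act on tuples through its image $G$. By induction $\lambda(gv)=g\lambda(v)$, so $\lambda(C_j)$ is one $G$-orbit. Choose $v\in C_j$, and put $\alpha_j=\lambda(v)$ and $\Delta_i=\lambda(U_i(v))$.

Since $e_i$ is an orbit of $\Gamma$, the stabiliser $\Gamma_v$ is transitive on $U_i(v)$, and hence on $\Delta_i$. Its image lies in the stabiliser of $\alpha_j$, which preserves $\Delta_i$. Therefore $\Delta_i$ is an orbit of that stabiliser. Taking the images of the outputs as outputs, we obtain a scheme of the required length and size.

By transitivity on $e_i$, all fibres of $\lambda:U_i(v)\to\Delta_i$ have a common size $\mu_i$, independent of $v$. Give the weight class belonging to $\Delta_i$ the weight

$$\sum_{i':\,\Delta_{i'}=\Delta_i}\mu_{i'}w_{i'}.$$

Induction on $j$ now shows that $v$ and $\lambda(v)$ have the same weighted sum on every input. ∎

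Every set in a scheme of size at most $N$ is an orbit of a subgroup of index at most $N$. A group of degree $d$ can have exponentially many subgroups even of index two. The key point is that these subgroups have few orbits between them. The device of counting by disjoint events is familiar from the theory of subgroup growth (Mann, 1996).

**LEMMA 4.4.** *Let a finite group $G$ act on a set $\Omega$ with $|\Omega|\le N$. Choose $\omega\in\Omega$ and $g_1,\dots,g_t\in G$ independently and uniformly. If $\Delta$ is an orbit of a subgroup of index at most $N$, then*

$$\Pr\bigl[\langle g_1,\dots,g_t\rangle\,\omega=\Delta\bigr]\ge\frac1{2N^{t+1}}.$$

*In particular there are at most $2N^{t+1}$ such sets $\Delta$.*

*Proof.* Let $\Delta$ be an orbit of $H$, where $|G:H|\le N$. With probability at least $N^{-1}N^{-t}$ we have $\omega\in\Delta$ and $g_1,\dots,g_t\in H$. Conditional on this event, the $g_i$ are independent and uniform in $H$. By Lemma 3.4 they then generate a group transitive on $\Delta$ with probability at least $1/2$. The last assertion follows because the events in the statement are disjoint for different $\Delta$. ∎

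**LEMMA 4.5.** *There is a random procedure which produces each $G$-scheme of length at most $W$ and size at most $N$ with probability at least $(6N^{t+2})^{-W}$. Hence there are at most $(6N^{t+2})^W$ such schemes. If $G$ has $\sigma$ subgroups of index at most $N$, their number is also at most $(3\sigma N^2)^W$.*

*Proof.* Start with $\Omega_0$ and an empty list. In each of at most $W$ rounds, draw a subset of the current $\Omega_j$ as in Lemma 4.4 and append it to the list. Then choose uniformly among three instructions:

1. Keep the list open.
2. Turn the list into the next tuple, adjoin its orbit, and start a new list.
3. Turn the list into the last tuple, adjoin its orbit, and stop.

Finally choose each output uniformly among the $n$ tuples. Reject as soon as there are more than $N$ nodes, and reject at the end if the result is not a scheme.

Fix a scheme within the stated bounds. Each round makes the choices that this scheme requires with conditional probability at least $1/(6N^{t+1})$. The outputs are right with probability $n^{-\kappa}\ge N^{-W}$, since $\kappa\le n\le\min(W,N)$. This proves the first two assertions.

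For the third, draw each set instead as the orbit of a uniform point under a uniform subgroup of index at most $N$. Every required set then has probability at least $1/(\sigma N)$. ∎

It remains to pay for the group. We replace it by a subgroup with the same weight classes and a short description, using the method by which Pyber (1993) counted the subgroups of $S_d$.

**LEMMA 4.6.** *There is a family $\mathcal G$ of at most $2^{17d}(d!)^2\,3^{dt}$ subgroups of $S_d$ such that*

$$\mathcal S(d,W,N)=\bigcup_{G\in\mathcal G}\mathcal S_G(W,N).$$

*Proof.* Let $\mathcal G$ consist of the groups $\langle s_1,\dots,s_t,g\rangle$, where $g\in S_d$ and the $s_i$ lie in a common maximal soluble subgroup of $S_d$. By Theorem 3.3 there are at most $2^{17d}d!$ choices of that subgroup, at most $3^{dt}$ choices of the $s_i$, and $d!$ choices of $g$.

Let $f\in\mathcal S_G(W,N)$, with $G$ arbitrary. By Lemma 4.3, $f$ is computed by a symmetry network within the same bounds whose group is $G$ itself. Write $G=\langle S,g\rangle$ with $S$ soluble. The network has at most $N^2$ connections, so by Lemma 3.4 some $s_1,\dots,s_t\in S$ generate a group with the same orbits on connections as $S$.

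Put $G_0=\langle s_1,\dots,s_t,g\rangle\in\mathcal G$. Every $G_0$-invariant set of connections is invariant under $S$ and $g$, and so under $G$. Thus $G_0$ and $G$ define the same weight classes, and $f\in\mathcal S_{G_0}(W,N)$. ∎

Without Theorem 3.3 one can apply Lemma 3.4 directly to $G$ and obtain a family of at most $(d!)^t$ groups. This gives an elementary proof of Theorem 2.1 with $d\log d\,\log N$ in place of $d\log N$.

**THEOREM 4.7.** *Let $\mathcal H$ be $\mathcal S_G(W,N)$ or $\mathcal S(d,W,N)$. Then $\mathcal H$ is the union of the hypothesis spaces of $M$ symmetry networks with at most $W$ weight classes and size at most $N$, where respectively*

$$\log M\le CW\log^2N\qquad\text{or}\qquad\log M\le C(W\log^2N+d\log N).$$

*Consequently $B_{\mathcal H}(m)\le M(mN+1)^W$.*

*Proof.* Combine Lemmas 4.3, 4.5 and 4.6, using $t=O(\log N)$ and $d\le N$. The bound on the growth function follows from Lemma 4.1. ∎

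The count of architectures makes no use of the threshold function, so it applies to other units as well.

**PROPOSITION 4.8.** *Let all computational nodes apply one fixed activation function to their weighted sums, and threshold the single output. Suppose that every symmetry network with $d$ inputs, at most $W$ weight classes, size at most $N$ and depth at most $L$ has VC dimension at most $v$, where $v\ge1$. Then the union of their hypothesis spaces has VC dimension $O(v+W\log^2N+d\log N)$.*

*Proof.* The construction of Lemma 4.3 preserves all weighted sums. It does not increase the depth, since a path ending at $\lambda(u)$ lifts to a path ending at $u$. The union is therefore covered by $M$ networks of depth at most $L$, with $M$ as in Theorem 4.7. If $m\ge v$ points are shattered, then $2^m\le M(em/v)^v$, which gives $m=O(v+\log M)$. ∎

## 5. PROOF OF MAIN RESULTS

### 5.1. *Upper Bounds*

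*Proof of Theorem 2.1.* Suppose that $2^m\le M(mN+1)^W$. Since $\log_2m\le m/(2W)+\log_2(2W)$, we obtain

$$m\le2\log_2M+2W\log_2(4NW).\tag{1}$$

Now apply Theorem 4.7 and $W\le N^2$. ∎

*Proof of Theorem 2.2.* Put $a=\gamma^2\varepsilon/4$. By Theorems 3.1 and 4.7 the probability of failure is at most $4M(3mN)^We^{-am}$. The inequality $\log x\le x-1$ gives

$$W\log m\le \frac{am}2+W\log\frac{2W}{ea}.$$

The probability is therefore at most $\delta$ provided that

$$m\ge\frac8{\gamma^2\varepsilon}\left[\log\frac4\delta+\log M+W\log\frac{9NW}{\gamma^2\varepsilon}\right].$$

Substitute the bounds on $\log M$. ∎

### 5.2. *Lower Bounds*

Conjunctions and disjunctions below are threshold nodes with unit weights on their arguments. Inputs that are not mentioned have no connections and are fixed by the group.

*Proof of Theorem 2.3(a).* We store a $k\times k$ binary matrix in the wiring of each of $r$ orbits. Let $k=\lfloor(\log_2N)/12\rfloor$, and let $r=2^\ell$ be the largest power of two with $11r+3\le W$. Then $r\ge2$ and $r\ge W/25$.

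Let $V=\mathbb F_2^{2k}$, with coordinates indexed by $\mathbb Z_{2k}$, and let $\rho$ be the cyclic shift. The group $G$ consists of the maps $v\mapsto\rho^sv+u$. We use three kinds of input:

* inputs $x_{i,\eta}$ for $i\in\mathbb Z_{2k}$ and $\eta\in\mathbb F_2$, which $G$ permutes as it permutes the hyperplanes $v_i=\eta$;
* inputs $p_s$ for $s\in\mathbb Z_{2k}$, which translations fix and $\rho$ permutes cyclically;
* $\ell$ selector inputs, which $G$ fixes.

Their number is $6k+\ell\le\log_2N\le d$.

For each nonempty binary word of length at most $\ell$, use one node to test whether the selectors begin with that word. It needs one selector, the node for the preceding prefix if there is one, and node $0$. This takes fewer than $2r$ nodes and $6r$ weight classes. Call the nodes for the complete words $z_1,\dots,z_r$.

For $v\in V$ put $y_v=\bigwedge_i x_{i,v_i}$. As $G$ is transitive on the pairs $(i,v)$, these nodes need two weight classes, including that of their thresholds.

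Now take any $k\times k$ matrices $A_1,\dots,A_r$ over $\mathbb F_2$, and put $U_j=\{(u,A_ju):u\in\mathbb F_2^k\}$. For every $j$, every $s\in\mathbb Z_{2k}$ and every coset $Y$ of $\rho^sU_j$, create a node $(j,s,Y)$ which fires when

$$\sum_{v\in Y}y_v+2^kp_s+2^kz_j\ge2^{k+1}+2.$$

Since $|Y|=2^k$, this says that $p_s=z_j=1$ and that at least two of the nodes $y_v$, $v\in Y$, fire. The output is the disjunction of all these nodes.

For fixed $j$, the connections leaving the $y_v$ are indexed by the pairs $(s,v)$, on which $G$ is transitive. Each $j$ therefore contributes five weight classes: four entering its nodes and one leading to the output. The total is at most $11r+3\le W$. There are at most $4^k+2k2^kr+2r=O(N^{2/3})$ computational nodes, so the size is at most $N$ for large $d$.

For $1\le j\le r$ and $0\le a,b<k$ we define a test input. Let the selectors encode $j$, and let $p_s=1$ only for $s=0$. Put $x_{i,0}=1$ for all $i$, and put $x_{i,1}=1$ exactly when $i$ belongs to

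$$J=\{a\}\cup\{k+b':0\le b'<k,\ b'\ne b\}.$$

Then $y_v$ fires exactly on the subspace $B$ of vectors supported in $J$. The output is $1$ if and only if some coset of $U_j$ contains two points of $B$, that is, $U_j\cap B\ne0$. The only possible nonzero member of this intersection is $(e_a,A_je_a)$, where $e_a$ is the $a$th unit vector. It lies in $B$ exactly when the $(b,a)$ entry of $A_j$ is zero. The $rk^2$ test inputs are therefore shattered. ∎

*Proof of Theorem 2.3(b).* Let $q=2^k$ be the largest power of two not exceeding $d/4$. Use inputs $x_i,y_i$ for $i\in\mathbb Z_q$. For each permutation $\pi$ of $\mathbb Z_q$ consider the network

$$\bigvee_i\,(x_i\wedge y_{\pi(i)}).$$

The map sending $x_i$ to $x_{i+1}$ and $y_{\pi(i)}$ to $y_{\pi(i+1)}$ generates a group of automorphisms with five weight classes. The size is at most $2d$.

For a position $i$ and a digit $b<k$, let $x$ be the $i$th unit vector and let $y_j$ be the $b$th binary digit of $j$. The output is then the $b$th digit of $\pi(i)$. These $m=qk$ inputs determine $\pi$, so they receive $q!\ge2^{m/2}$ labellings when $k\ge3$. By Sauer's lemma, a class of VC dimension at most $m/10$ gives at most $(10e)^{m/10}<2^{m/2}$ labellings. Hence the dimension exceeds $qk/10$. ∎

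*Proof of Theorem 2.3(c).* Let $k=\lfloor\log_2(N/16)\rfloor$. Use $4(k+1)\le d$ inputs to present two strings of $k+1$ bits, each bit together with its complement. For $u,v\in\mathbb F_2^k$ and $\eta\in\mathbb F_2$, let $a_{u,\eta}$ be the conjunction testing that the first string is $(u,\eta)$. Let $b_{v,\eta}$ test the second string in the same way.

Given any $F:\mathbb F_2^k\times\mathbb F_2^k\to\mathbb F_2$, create nodes $h_{u,\eta}$ which fire when

$$a_{u,\eta}+\sum_v b_{v,\,F(u,v)+\eta}\ge2,$$

and take their disjunction as the output. As node classes take the inputs of each string and the three families $a,b,h$, leaving the other nodes as singletons. This is an equivalence network with five weight classes between these nodes and four for the thresholds. Its size is $d+6\cdot2^k+2\le N$.

On the strings $(u,0)$ and $(v,1)$ the output is $F(u,v)$. Thus $4^k\ge N^2/1024$ inputs are shattered. ∎

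*Proof of Theorem 2.4.* The lower bound is Theorem 2.3(a) with $N=\lfloor2^{d/4}\rfloor$.

For the upper bound, every orbit in a scheme has at most $d!$ elements. By Lemma 4.3 it is therefore enough to consider schemes of size at most $N^*=d+1+W\,d!$. Theorem 3.3(iii) and the last bound of Lemma 4.5 show that their number, over all groups, is

$$M\le2^{Cd^2}\left(3\cdot2^{Cd^2}(N^*)^2\right)^W.$$

Since $\log N^*=O(d\log d)$, inequality (1) gives dimension $O(Wd^2)$. ∎

The next construction stores a polynomial of degree $D+1$ in the group. It relies on the fact that translating the argument changes such a polynomial only in degree at most $D$, and that this change can be cancelled by permuting other inputs. The parity gadgets are of the kind used by Cai *et al.* (1992). The use of a middle degree follows the examples of transitive groups requiring many generators (Kovács and Newman, 1988).

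*Proof of Theorem 2.5.* Let $r$ be large, and put $Q=\mathbb F_2^r$ and $q=2^r$. Let $P$ be the space of functions $Q\to\mathbb F_2$ given by multilinear polynomials of degree at most $\lfloor r/2\rfloor$. Taking the coefficients of degree exactly $\lfloor r/2\rfloor$ defines a linear surjection

$$\tau:P\to\mathbb F_2^s,\qquad s=\binom r{\lfloor r/2\rfloor}=\Theta(q/\sqrt r).$$

Its value is unchanged when the argument of a function is translated. Put

$$V=\{v=(v_1,\dots,v_D)\in P^D:\tau(v_1)=\dots=\tau(v_D)\},$$

and write $\tau(v)$ for the common value.

For $a\in Q^D$ let $v(a)=(v_1(a_1),\dots,v_D(a_D))$. For a function $\phi:Q^D\times\mathbb F_2^D\to\mathbb F_2$ and a word $b\in Q^l$, $0\le l\le D$, define

$$\phi[v,b]=\sum_{a\in Q^D\text{ beginning with }b}\phi(a,v(a)).$$

*Claim.* Every polynomial of degree at most $D$ in the coordinates of $\tau(v)$ agrees on $V$ with $\phi[v,\emptyset]$ for some $\phi$.

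By linearity it is enough to treat a monomial, of degree $l\le D$ say. Express its $i$th factor as a coordinate of $\tau(v_i)$, and hence as a linear combination of values of $v_i$. On expanding we obtain a sum of products $v_1(a_1)\cdots v_l(a_l)$. Each product is represented by a function $\phi$ supported at a single $a\in Q^D$ beginning with $(a_1,\dots,a_l)$. This proves the claim.

*The network.* Fix a polynomial $F$ of degree at most $D+1$ on $\mathbb F_2^s$. The inputs are

$$x_{i,a,\eta}\quad(1\le i\le D,\ a\in Q),\qquad y_{a,e,\eta}\quad(a\in Q^D,\ e\in\mathbb F_2^D),$$

with $\eta\in\mathbb F_2$. Thus $d=2Dq+2^{D+1}q^D$.

For $v\in V$ and $a\in Q^D$, let $p_{v,a,\eta}$ be another name for the input $y_{a,v(a),\eta}$. For words $b\in Q^l$, $l=D-1,\dots,0$, and functions $f:Q\to\mathbb F_2$, create nodes

$$h_{v,b,f}=\bigwedge_{a\in Q}p_{v,ba,f(a)},\qquad p_{v,b,\eta}=\bigvee_{f:\ \sum_af(a)=\eta}h_{v,b,f},$$

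where $ba$ denotes concatenation. Finally create

$$z_v=p_{v,\emptyset,F(\tau(v))}\wedge\bigwedge_{i,a}x_{i,a,v_i(a)},$$

and let the output be $\bigvee_vz_v$. Since $|V|\le2^{Dq}$, the size is at most $N=2^{(D+2)q}$ for large $r$. In particular $\log N=\Theta(d^{1/D})$.

*The group.* We use two families of automorphisms. First, let $\theta\in Q^D$ act by adding $\theta_i$ to every index in the $i$th copy of $Q$, and by translating the functions $v_i$ and $f$ accordingly. This preserves all connections because $\tau$ is translation invariant.

Second, for $u\in V$ and $\phi$ as above, consider the permutation

$$\begin{aligned}
x_{i,a,\eta}&\mapsto x_{i,a,\eta+u_i(a)}, & y_{a,e,\eta}&\mapsto y_{a,\,e+u(a),\,\eta+\phi(a,e)},\\
p_{v,b,\eta}&\mapsto p_{v+u,\,b,\,\eta+\phi[v,b]}, & h_{v,b,f}&\mapsto h_{v+u,\,b,\,f'},\qquad z_v\mapsto z_{v+u},
\end{aligned}$$

where $f'(a)=f(a)+\phi[v,ba]$. The rules for $p$ and $y$ agree when $b$ has length $D$. Since $\phi[v,b]=\sum_a\phi[v,ba]$, every connection is preserved except possibly those from the $p$ nodes to the $z$ nodes. These are preserved exactly when

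$$\phi[v,\emptyset]=F(\tau(v)+\tau(u))+F(\tau(v))\qquad\text{for all }v\in V.\tag{2}$$

The right side has degree at most $D$ in $\tau(v)$. By the claim, (2) has a solution $\phi$ for every $u$. Let $\Gamma$ be generated by the first family and by the permutations $(u,\phi)$ satisfying (2).

*The weight classes.* As every $u$ is available, a connection entering a computational node with index $v$ can be moved to one entering a node with $v=0$.

Consider first the connections entering the nodes $h_{0,b,f}$ and $p_{0,b,\eta}$. Let $K$ be generated by the translations $\theta$ and by all permutations $(0,\phi)$ with $\phi(a,e)=\psi(a)$, where $\psi:Q^D\to\mathbb F_2$ is arbitrary. For each length of $b$, translations move $(b,a)$ arbitrarily, and a choice of $\psi$ then changes $f$ or $\eta$ arbitrarily. So for each length, $K$ has four orbits on these connections: from $p$ to $h$, from $h$ to $p$, and two orbits of thresholds. This makes $4D$ orbits.

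The condition $\sum_a\psi(a)=0$ defines a subgroup of index two in $K$, which lies in $\Gamma$ by (2). These connections therefore meet at most $8D$ orbits of $\Gamma$. The connections entering $z_0$ meet at most $D+2$ orbits, and those entering the output meet two. Altogether there are at most $9D+4$ weight classes. The weights are constant on each, since $\Gamma$ preserves the type and fan-in of every node.

*The shattered set.* For $v\in V$, set $x_{i,a,\eta}=1$ exactly when $\eta=v_i(a)$, and $y_{a,e,\eta}=1$ exactly when $\eta=0$. Every $p$ node then fires exactly when its last index is $0$. Hence the output is $1$ if and only if $F(\tau(v))=0$.

For each vector of Hamming weight $D+1$ in $\mathbb F_2^s$, choose one preimage $v$ under $\tau$. Let $F$ range over the sums of multilinear monomials of degree $D+1$. The value of $F$ at each chosen vector is the coefficient of the corresponding monomial, so these inputs are shattered. Their number is

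$$\binom s{D+1}=\Omega\left(\frac{q^{D+1}}{r^{(D+1)/2}}\right)=\Omega\left(\frac{d\log N}{(\log d)^{(D+1)/2}}\right).\qquad∎$$

### 5.3. *Training*

*Proof of Theorem 2.6(a).* Uniform elements of $G$ can be drawn in polynomial time by the Schreier–Sims method (see Seress, 2003). Store each node of a scheme as a tuple of lists of earlier nodes. The action of a group element on all nodes can then be computed step by step. Orbits of nodes and connections can be enumerated from the generators, which also allows the conditions of Definition 4.2 to be checked. One run of the procedure of Lemma 4.5 therefore takes polynomial time.

Make $\lceil(6N^{t+2})^W\log(1/\delta)\rceil$ independent runs. With probability at least $1-\delta$, one of them produces a scheme whose network can compute the target.

For each scheme produced, list the tables of Lemma 4.1 one orbit at a time, keeping a rational weight vector for each table. To extend a table to the next orbit, introduce the at most $mN$ linear forms one by one. Keep those patterns of conditions $\ge0$ and $<0$ which linear programming shows to be feasible. At every stage there are at most $(mN+1)^W$ partial tables. Return any network and weights whose final table agrees with the labels. The total time is as stated. ∎

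*Proof of Theorem 2.6(b).* Take a circuit as in Theorem 3.2. Compute every gate together with its negation, duplicate gates to simulate integer weights, and insert gates that pass values forward. The circuit then has a constant number $D$ of layers, each of the same polynomial width $s$, and

$$z_i^l=1\quad\Longleftrightarrow\quad\sum_{j=1}^sA^l_{ij}z_j^{l-1}\ge\sum_{j=1}^sB^l_{ij},$$

where $A^l$ and $B^l$ are binary matrices. The values $z^0_j$ are a fixed list of copies of the variables and their negations, padded with zeros. We may take every gate in the last layer to be a copy of the output gate.

We build a network whose inputs are the $z_j^0$ together with two pairs of inputs for each triple $(l,i,j)$. In every example each pair is given the values $0$ and $1$. This transformation of examples does not depend on the circuit.

Let $a^l_{ij}$ be the member of the first pair whose value is $A^l_{ij}$, and let $b^l_{ij}$ be the member of the second pair whose value is $B^l_{ij}$. Leave the other members unconnected. Create nodes

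$$h^l_{ij}=a^l_{ij}\wedge z_j^{l-1},$$

and let $z_i^l$ fire when $\sum_jh^l_{ij}-\sum_jb^l_{ij}\ge0$. The disjunction of the $z_i^D$ then computes the circuit.

The group $S_s^{D+1}$ acts on this network by permuting the indices of each layer and fixing the unconnected inputs. There are $W_0=6D+2$ weight classes. The network has $d=s+4Ds^2$ inputs and size at most $2d$. A learner for $\mathcal S(d,W_0,2d)$ therefore learns the circuits of Theorem 3.2, with only a polynomial change in the size parameter. ∎

## 6. CONCLUSION

Weight sharing is usually justified by prior knowledge of a symmetry. We have shown that much of its statistical benefit follows from the existence of a symmetric network alone. Once $W\ge d/\log N$, a learner who knows neither the group nor the wiring has a sample size bound within a factor $O(\log N)$ of Shawe-Taylor's bound for a known network. Knowledge of the group can matter far more for computation, as Theorem 2.6 shows under a cryptographic assumption.

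The results also separate two notions for which the earlier bounds were identical. The local regularity of an equivalence network is enough when the architecture is given. When the architecture must be learned, that regularity leaves a quadratic dependence on the number of nodes, whereas a group action reduces the dependence to polylogarithmic.

We have not found the exact order of the VC dimension when $N$ is superpolynomial in $d$ and $W$ is much smaller than $d/\log N$. Theorem 2.5 matches the upper bound there only up to powers of $\log d$, and only at the sizes stated. We have also treated only exact symmetries which permute the nodes. It would be interesting to know whether comparable bounds hold for unknown linear representations and for approximate symmetries.

## REFERENCES

Anderson, M., and Dawar, A. (2017), On symmetric circuits and fixed-point logics, *Theory Comput. Syst.* **60**, 521–551.

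Aschbacher, M., and Guralnick, R. (1982), Solvable generation of groups and Sylow subgroups of the lower central series, *J. Algebra* **77**, 189–201.

Babai, L., Cooperman, G., Finkelstein, L., Luks, E., and Seress, Á. (1995), Fast Monte Carlo algorithms for permutation groups, *J. Comput. System Sci.* **50**, 296–308.

Bartlett, P., Harvey, N., Liaw, C., and Mehrabian, A. (2019), Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks, *J. Mach. Learn. Res.* **20**(63), 1–17.

Baum, E., and Haussler, D. (1989), What size net gives valid generalization?, *Neural Comput.* **1**, 151–160.

Cai, J.-Y., Fürer, M., and Immerman, N. (1992), An optimal lower bound on the number of variables for graph identification, *Combinatorica* **12**, 389–410.

Dixon, J. (1967), The Fitting subgroup of a linear solvable group, *J. Austral. Math. Soc.* **7**, 417–424.

Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. (1989), A general lower bound on the number of examples needed for learning, *Inform. and Comput.* **82**, 247–261.

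Kearns, M., and Valiant, L. (1994), Cryptographic limitations on learning Boolean formulae and finite automata, *J. Assoc. Comput. Mach.* **41**, 67–95.

Kiani, B., Le, T., Lawrence, H., Jegelka, S., and Weber, M. (2024), On the hardness of learning under symmetries, arXiv:2401.01869.

Kovács, L., and Newman, M. (1988), Generating transitive permutation groups, *Quart. J. Math. Oxford* **39**, 361–372.

Li, Z., Zhang, Y., and Arora, S. (2021), Why are convolutional nets more sample-efficient than fully-connected nets?, *in* "International Conference on Learning Representations," arXiv:2010.08515.

Maass, W. (1994), Neural nets with superlinear VC-dimension, *Neural Comput.* **6**, 877–884.

Mann, A. (1996), Positively finitely generated groups, *Forum Math.* **8**, 429–459.

Neyshabur, B. (2020), Towards learning convolutions from scratch, arXiv:2007.13657.

Petersen, P., and Sepliarskaia, A. (2022), VC dimensions of group convolutional neural networks, arXiv:2212.09507.

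Pyber, L. (1993), Enumerating finite groups of given order, *Ann. of Math.* **137**, 203–220.

Sauer, N. (1972), On the density of families of sets, *J. Combin. Theory Ser. A* **13**, 145–147.

Sepliarskaia, A., Langer, S., and Schmidt-Hieber, J. (2024), On the VC dimension of deep group convolutional neural networks, arXiv:2410.15800.

Seress, Á. (2003), "Permutation Group Algorithms," Cambridge Univ. Press, Cambridge.

Shawe-Taylor, J. (1989), Building symmetries into feedforward network architectures, *in* "Proceedings of First IEE Conference on Artificial Neural Networks," pp. 158–162.

Shawe-Taylor, J. (1995), Sample sizes for threshold networks with equivalences, *Inform. and Comput.* **118**, 65–72.

Shawe-Taylor, J., and Anthony, M. (1991), Sample sizes for multiple output feedforward networks, *Network* **2**, 107–117.

Soleymani, A., Tahmasebi, B., Jaillet, P., and Jegelka, S. (2026), Efficient learning and symmetry discovery under exact invariances, arXiv:2609.07031.

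Yeh, R., Hu, Y.-T., Hasegawa-Johnson, M., and Schwing, A. (2022), Equivariance discovery by learned parameter-sharing, arXiv:2204.03640.
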